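# Constant-Factor Fitting of Ultrametrics and Tree Metrics, when Noise and Outliers Occur Together

Claude

*Autonomous unpublished manuscript*

**Abstract:** In hierarchical clustering, a table of measured distances is summarized by an ultrametric or a tree metric. Constant-factor algorithms are known when every measurement has a small error [1-2], and when some measurements are arbitrary and all the others are exact [3-5]. Neither guarantee controls data with both kinds of error.

In this paper, the mixed case is solved. If some ultrametric matches all but $k$ distances to within $\delta$, a randomized polynomial-time algorithm finds one that matches all but $O(k)$ distances to within $8\delta$. For tree metrics, the same holds with $24\delta$. Under the Unique Games Conjecture, the factor 8 cannot be lowered below 2.

More generally, a constant factor is proved for every doubling loss charged on the part of the error that exceeds the tolerance. This gives a constant-factor approximation for the sum of the $m$ largest errors, uniformly in $m$, and bicriteria approximations for least-quantile and least-trimmed fitting. The standard linear relaxation is shown to have an unbounded gap in the mixed case.

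## 1. Hierarchy Fitting Problem

Let $V$ be a set of $n$ points, with a measured rational distance $D_{ij}\ge 0$ for each unordered pair. A hierarchy on $V$ is described by an ultrametric, that is, a function $U$ on pairs such that

$$U_{ij}\le \max(U_{il},U_{lj}) \tag{1}$$

for all distinct $i,j,l$. We use the following terms.

**Cluster** For each $s$, the relation "$i=j$ or $U_{ij}\le s$" is an equivalence. Its classes are the clusters of $U$ at height $s$.

**Tree metric** The path distance on $V$ when the points are placed at nodes of a tree with nonnegative edge lengths.

**Doubling loss** A nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(2x)\le\Lambda\psi(x)$, where $\Lambda\ge1$. It satisfies

$$\psi(x+y)\le\Lambda\big(\psi(x)+\psi(y)\big). \tag{2}$$

Examples are the indicator $\mathbf 1[x>0]$, the powers $x^p$ for all $p>0$, their truncations, and the Huber, Cauchy and Tukey losses.

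**Cost with tolerance $\delta$** With $x_+=\max(x,0)$, this is

$$\mathrm{cost}_\delta(U;D)=\sum_{\{i,j\}}\psi\big((|U_{ij}-D_{ij}|-\delta)_+\big). \tag{3}$$

For the indicator loss, it counts the pairs whose error exceeds $\delta$.

**Fractional ultrametric** A family of finitely supported random variables $Z_{ij}$ whose tails $z^t_{ij}=\Pr(Z_{ij}>t)$, with $z^t_{ii}=0$, satisfy the triangle inequality for every $t$. Only the individual laws matter. When the allowed values form a given finite set, minimizing a sum of expected losses over such families is the linear program of Ailon and Charikar [6].

The main result is the following. *For every doubling loss and every rational $\delta\ge0$, a randomized algorithm with polynomial expected running time returns an ultrametric $U$ and a tree metric $T$ such that*

$$\mathbb E\,\mathrm{cost}_{8\delta}(U;D)\le C\,\mathrm{cost}_\delta(U^*;D), \tag{4}$$

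$$\mathbb E\,\mathrm{cost}_{24\delta}(T;D)\le C\,\mathrm{cost}_\delta(T^*;D) \tag{5}$$

*for every ultrametric $U^*$ and every tree metric $T^*$. The constant $C$ depends only on $\Lambda$.*

Earlier constant factors cover two boundaries of this problem. Zero optimal cost corresponds to $L^\infty$ fitting [1-2]. For $\delta=0$, they are known for the indicator loss [3-5] and for $L^1$ [7-8]. The more general region-growing method loses a factor $O(\log n\log\log n)$ in the cost [3, 6]. Outliers and additive error are combined in [9], but there the outliers are whole points. We know of no earlier constant-factor result for outlying pairs with a positive tolerance.

We write $a\lesssim b$ when $a\le Cb$ for a constant depending only on $\Lambda$. Unmarked sums and counts run over unordered pairs. We assume that $\psi$ has rational values computable in polynomial time. Rounding its positive values up to powers of two changes only the constants.

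In Sections 2 and 3, both data and ultrametrics may take negative values. A nondecreasing function of an ultrametric, or of a fractional ultrametric, is again one. In particular, the output can be clipped to $[\min D,\max D]$, which increases no error.

## 2. Approximation without Tolerance on Ultrametrics

We start with $\delta=0$, which will be a subroutine for the general case. The rounding rule is proportional-link clustering [11]. Bottom-up rounding with a dense core in each cluster appears in [7-8]. Our estimate is a stopping argument followed by a good-$\lambda$ inequality in the manner of [12].

### 2.1 The algorithm

Find a fractional ultrametric $Z$, with values among the entries of $D$, that minimizes $\sum\mathbb E\,\psi(|Z_{ij}-D_{ij}|)$. Moving each value of $U^*$ to the nearest entry of $D$, with ties broken upward, is a nondecreasing map that at most doubles each error. So the minimum is at most $\Lambda\,\mathrm{cost}_0(U^*;D)$. Put

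$$A_{ij}=\min\{t:z^t_{ij}\le \tfrac1{11}\},\qquad B_{ij}=\min\{t:z^t_{ij}\le\tfrac{10}{11}\},\qquad g=A-B\ge0 .$$

Both $\Pr(Z_{ij}\ge A_{ij})$ and $\Pr(Z_{ij}\le B_{ij})$ are at least $1/11$. Also $g\le(A-D)_++(D-B)_+$. Hence

$$\sum\psi((A-D)_+)+\sum\psi((D-B)_+)+\sum\psi(g)\lesssim \mathrm{cost}_0(U^*;D). \tag{6}$$

Let $G_s$ be the graph whose edges are the pairs with $A_{ij}\le s$, and let $\rho_s$ be its graph distance. The triangle inequality for $z^s$ gives

$$\rho_s(i,j)\le10\quad\Longrightarrow\quad B_{ij}\le s. \tag{7}$$

For disjoint sets $P,Q$, define their *link* as the least $s$ for which at least two thirds of $P\times Q$ are edges of $G_s$. Start from singletons and repeatedly merge two sets with the smallest link. This link is the height of the merge, and it is assigned to $U_{ij}$ for all $(i,j)\in P\times Q$.

If a union of two sets has density at least $2/3$ to a third set, so does one of the two. Therefore the heights are nondecreasing, and $U$ is an ultrametric.

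### 2.2 Counting pairs between two sets

Fix $s$. Call a set *formed* if it is a singleton or is created by a merge of height at most $s$. Each pair inside a formed set $P$ belongs to exactly one such merge, so at least two thirds of these pairs are edges of $G_s$. Hence $P$ has a center $c_P$ whose closed neighborhood $K_P$ within $P$ satisfies $|K_P|>\frac23|P|$.

Suppose that $P$ and $Q$, with $|P|\ge|Q|$, merge at height at most $s$. The set $K_P\times K_Q$ holds more than $4/9$ of $P\times Q$, so it contains an edge. Also $|K_P|>\frac13|P\cup Q|$, so $K_P$ meets $K_{P\cup Q}$. We get

$$\rho_s(c_P,c_Q)\le3,\qquad \rho_s(c_P,c_{P\cup Q})\le2,\qquad \rho_s(c_Q,c_{P\cup Q})\le5. \tag{8}$$

Now let $P,Q$ be any two disjoint formed sets. Let $N$, $M$ and $F$ count the pairs of $P\times Q$ at distance $1$, at distance $2$ to $10$, and at distance greater than $10$, respectively.

Split the block $P\times Q$ recursively, each time undoing the last merge of one side. Stop at a block if the distance between its two centers lies in $[4,8]$, and call such a block *marked*. Otherwise continue down to single pairs. The marked blocks are disjoint. In a marked block $P'\times Q'$, all pairs of $K_{P'}\times K_{Q'}$ have distance in $[2,10]$. Thus at least $4/9$ of each marked block is counted by $M$.

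By (8), one split changes the center distance by at most 5. At a single pair, the center distance is the distance of that pair. If the center distance starts at 3 or less, every pair counted by $F$ therefore lies in a marked block. If it starts at 4 or more, every pair counted by $N$ does. So

$$F\le\tfrac54M\ \text{ if }\rho_s(c_P,c_Q)\le3,\qquad N\le\tfrac54M\ \text{ otherwise.} \tag{9}$$

### 2.3 The cost

Fix $\lambda\ge0$ and a merge of $P,Q$ at height $t$. We first count only within $P\times Q$.

Take $s=t+\lambda$. By (7), (8) and (9),

$$\#\{B>s\}\le F\le\tfrac59(M+F)=\tfrac59\,\#\{A>s\}.$$

Next take $s<t$. Then $P\times Q$ is a disjoint union of blocks between sets that remain after all merges of height at most $s$. Each such block has density below $2/3$ in $G_s$, so $N<2(M+F)$. Either case of (9) then gives $N\le\frac92M$, or $N\le\frac9{11}(N+M)$. Summing over these blocks and using (7),

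$$\#\{A\le s\}\le\tfrac9{11}\,\#\{B\le s\}.$$

Let $s$ increase to $t-\lambda$ in this inequality, and sum both inequalities over all merges. With $\gamma=9/11$, each of the vectors $a=(B-U)_+$ and $a=(U-A)_+$ satisfies

$$\#\{a>\lambda\}\le\gamma\,\#\{a+g>\lambda\}\qquad(\lambda\ge0). \tag{10}$$

It follows that $\#\{a>\lambda+\mu\}\le\gamma\#\{a>\lambda\}+\#\{g>\mu\}$ for $\lambda,\mu\ge0$. Applying this $q$ times with $\mu=\lambda/q$ gives

$$\#\{a/2>\lambda\}\le\gamma^q\,\#\{a>\lambda\}+q\,\#\{qg>\lambda\}.$$

On any finite set of values, $\psi$ is a nonnegative combination of indicators $\mathbf 1[x>\lambda]$ with $\lambda\ge0$. Therefore

$$\sum\psi(a)\le\Lambda\sum\psi(a/2)\le\Lambda\gamma^q\sum\psi(a)+\Lambda q\sum\psi(qg).$$

Choose $q$ with $\Lambda\gamma^q\le1/2$. Then $\sum\psi(a)\lesssim\sum\psi(g)$. Finally,

$$|U-D|\le(U-A)_++(A-D)_++(B-U)_++(D-B)_+ .$$

Thus, by (2) and (6), **the deterministic algorithm above satisfies**

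$$\mathrm{cost}_0(U;D)\lesssim\mathrm{cost}_0(U^*;D). \tag{11}$$

## 3. Approximation with Tolerance on Ultrametrics

Now let $\delta>0$. We will round each entry of $D$ up or down to a multiple of $8\delta$, in such a way that the rounded table $D'$ has a cheap fit with no tolerance. Then (11) can be applied to $D'$. The rounding directions must be coordinated, since noise can put equal true distances on opposite sides of any fixed threshold.

Choosing a partition at each level and reconciling the partitions afterward follows [7]. Here the partitions come from the labeling relaxation of Kleinberg and Tardos [10].

### 3.1 Integer data

We may assume that $\psi$ is not identically zero. Rescale the data and the loss so that $\delta=1/2$ and $\psi(1)=1$. Put

$$d_{ij}=\lfloor D_{ij}\rfloor,\qquad u_{ij}=\lfloor U^*_{ij}\rfloor,\qquad \tau_{ij}=4\lfloor D_{ij}/4\rfloor .$$

Then $u$ is an ultrametric and $\tau_{ij}\le d_{ij}\le\tau_{ij}+3$. For an integer $m$, let $\varphi(m)=\psi(m)$ if $m\ge2$, and $\varphi(m)=0$ otherwise. Call a pair *bad* if $|u_{ij}-d_{ij}|\ge2$.

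For a bad pair, the error $e=|U^*_{ij}-D_{ij}|$ exceeds 1, and $|u_{ij}-d_{ij}|<e+1<4(e-\frac12)$. Hence

$$\beta:=\sum\varphi(|u_{ij}-d_{ij}|)\le\Lambda^2\,\mathrm{cost}_\delta(U^*;D). \tag{12}$$

There are at most $\beta$ bad pairs. The algorithm does not use $u$ or $\beta$.

### 3.2 The algorithm

A *level* is a multiple of 4. Let $\mathcal T$ be the set of all levels $\tau_{ij}$ and $\tau_{ij}+4$.

**Step 1.** Find a fractional ultrametric $Z$, with values among all the numbers $d_{ij}-1,d_{ij},d_{ij}+1$, that minimizes

$$J_1=\sum\mathbb E\,\varphi(|Z_{ij}-d_{ij}|).$$

**Step 2.** Keep $Z$ fixed and solve a second linear program. Its first unknown is a fractional ultrametric $X$, with tails $x^t_{ij}$ and values in $(\mathcal T+1)\cup\{\min\mathcal T\}$. Its other unknowns are probability vectors $y_i^t$ on $V\cup\{\bot\}$, for $i\in V$ and $t\in\mathcal T$. The elements of $V$ are called *proper labels*. The constraints are

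$$y_i^t(v)=0\ \text{ if } v\in V\text{ and } z^{t+2}_{iv}>\tfrac13,\qquad\qquad \|y_i^t-y_j^t\|_1\le2x^t_{ij}. \tag{13}$$

The objective to be minimized is

$$J_2=\sum\Big(\mathbb E\,\varphi(X_{ij}-d_{ij})+y_i^{\tau_{ij}+4}(\bot)+y_j^{\tau_{ij}+4}(\bot)\Big).$$

**Step 3.** The rounding of [10] takes probability vectors $y_i$ on a finite set. In polynomial expected time, it produces labels $\ell(i)$ with law $y_i$ such that $\Pr(\ell(i)\ne\ell(j))\le\|y_i-y_j\|_1$. Apply it at each $t\in\mathcal T$ to obtain $\ell_t$. At every other level put $\ell_t\equiv\bot$. At all levels we then have

$$\Pr\big(\ell_t(i)\ne\ell_t(j)\big)\le2x^t_{ij}. \tag{14}$$

**Step 4.** Put $D'_{ij}=\tau_{ij}$ if $i$ and $j$ share a proper label at level $\tau_{ij}$. Otherwise put $D'_{ij}=\tau_{ij}+4$. Return the output of Section 2 on $D'$.

Both programs have polynomial size, and $|D'_{ij}-D_{ij}|\le4=8\delta$ for every pair.

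### 3.3 The values of the two programs

Move each value of $u$ to the nearest value allowed in Step 1. This fixes every pair that is not bad and at most doubles the other errors. So $J_1\le\Lambda\beta$.

For Step 2 we construct a feasible solution. For $t\in\mathcal T$ and each cluster $P$ of $u$ at height $t$, choose $v\in P$ minimizing $\sum_{j\in P}z^{t+2}_{vj}$. For $i\in P$, put

$$y_i^t(v)=\min\{1,(2-6z^{t+2}_{iv})_+\},\qquad y_i^t(\bot)=1-y_i^t(v).$$

For $i,j\in P$ we have $\|y_i^t-y_j^t\|_1\le12z^{t+2}_{ij}\le12z^t_{ij}$. So (13) holds for the fractional ultrametric with tails

$$x^t_{ij}=\min\{1,\ \mathbf 1[u_{ij}>t]+6z^t_{ij}\}.$$

Comparison of tails gives $\sum\mathbb E\,\varphi(X_{ij}-d_{ij})\le\beta+6J_1$. Round $X$ down to $\mathcal T+1$, sending all smaller values to $\min\mathcal T$. This preserves the tails at $t\in\mathcal T$. It does not increase the objective, since $\min\mathcal T\le d_{ij}$.

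It remains to bound the terms with $\bot$. Put

$$f_i=\sum_{j\ne i}\Big(\mathbf 1[\{i,j\}\text{ is bad}]+\Pr(Z_{ij}\ge d_{ij}+2)\Big),$$

so that $\sum_if_i\le2(\beta+J_1)$. Fix $i$. Let $t\in\mathcal T$ be the largest level with $y_i^t(\bot)>0$, if there is one, and take $P\ni i$ and $v$ as above. Every $j\in P\setminus\{i\}$ for which $\{i,j\}$ is not bad has $d_{ij}\le t+1$. Hence $\sum_{j\in P}z^{t+2}_{ij}\le f_i$. By the choice of $v$,

$$\tfrac16|P|<|P|\,z^{t+2}_{iv}\le\sum_{j\in P}\big(z^{t+2}_{ij}+z^{t+2}_{vj}\big)\le2f_i .$$

If $y_i^{\tau_{ij}+4}(\bot)>0$, then $\tau_{ij}+4\le t$, so $d_{ij}\le t-1$. Thus either $j\in P$ or $\{i,j\}$ is bad. There are at most $13f_i$ such points $j$. Summing over $i$, we conclude that the optimal values satisfy

$$J_1+J_2\lesssim\beta. \tag{15}$$

From now on, $X$ and $y$ are the solutions found by the algorithm. If $X_{ij}-u_{ij}\ge3$, the larger of the integers $X_{ij}-d_{ij}$ and $d_{ij}-u_{ij}$ is at least 2 and at least half their sum. Therefore

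$$\Gamma:=\sum\mathbb E\big[\psi(X_{ij}-u_{ij});\ X_{ij}\ge u_{ij}+3\big]\le\Lambda(J_2+\beta)\lesssim\beta. \tag{16}$$

### 3.4 A comparison ultrametric

We now construct an ultrametric $W$ that fits $D'$ cheaply. Only its existence is needed, so the construction may use $u$.

Intersecting the label partitions directly would expose a close pair to a new chance of separation at every level. To prevent this, some clusters of $u$ will take a single common label. They are chosen by comparing the cost of separating close pairs with the number of pairs that relabeling can disturb.

At level $t$, call a pair *old* if $u_{ij}\le t-2$, and *recent* if $t-2<u_{ij}\le t+8$. Fix a cluster $H$ of $u$ at height $t-2$. Let $H^+$ be the cluster at height $t+8$ containing it, and put $\sigma=|H^+\setminus H|$. Every point of $H$ lies in exactly $\sigma$ recent pairs.

For distinct $i,j\in H$, put $w_{ij}=\psi(t-u_{ij})$. For a cluster $P\subseteq H$, put

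$$b(P)=\sum_{j\in H\setminus P}w_{ij}\qquad(i\in P).$$

By (1), this does not depend on $i$. For $|P|\ge2$, let $h(P)$ be the largest value of $u$ inside $P$. Call $P$ *heavy* if it is a singleton or if

$$b(P)+|P|\,\psi(t-h(P))\ge\sigma. \tag{17}$$

The maximal heavy clusters partition $H$. We call them the *groups*.

Every group $P$ has $b(P)\le\sigma$. This is clear for $P=H$. Otherwise, the smallest cluster $Q$ strictly containing $P$ lies in $H$ and is not heavy, so

$$b(P)=b(Q)+|Q\setminus P|\,\psi(t-h(Q))<\sigma .$$

In each group, choose a uniform random representative $r$, independently of the labels. Give every member $i$ the new label $\ell'_t(i)=\ell_t(r)$.

Say that $i,j$ are *joined* at level $t$ in either of these cases:

- They have the same proper new label and $u_{ij}\le t+8$.
- Both have new label $\bot$ and $u_{ij}\le t-2$.

Together with equality, this is an equivalence relation. All pairs are joined at sufficiently high levels. Let $W_{ij}$ be the least level from which on $i,j$ are always joined. Then $W$ is an ultrametric, and $W_{ij}\ge u_{ij}-8$.

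### 3.5 The cost of relabeling

Let $S_{ij}$ be the sum of $\psi(t-u_{ij})$ over the levels at which $\{i,j\}$ is old and not joined. Let $Y$ be the number of pairs that, at some level, are recent and have an endpoint with $\ell'_t\ne\ell_t$. We bound both quantities through one matrix.

Fix $t$ and $H$. Define a symmetric matrix $\omega$ on $H\times H$, including the diagonal, by

$$\omega_{ij}=\begin{cases}w_{ij}&\text{if } i,j\text{ are in different groups},\\ (\sigma-b(P))/|P|&\text{if } i,j\text{ are in the same group }P.\end{cases}$$

Its entries are nonnegative and every row sums to $\sigma$. Members of one group have identical rows. By (17), $\omega_{ij}\le w_{ij}$ for $i\ne j$. Summing over ordered pairs, put

$$\Omega_{t,H}=\sum_{i,j\in H}\omega_{ij}x^t_{ij}.$$

An old pair fails to be joined only if its representatives have different labels. The weight $w_{ij}$ is constant between two groups, and the representatives are uniform. By (14), the expected contribution of $(t,H)$ to $\sum S_{ij}$ is at most $\Omega_{t,H}$.

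For $i,r$ in one group, the triangle inequality and the equality of rows give

$$\sigma x^t_{ir}\le\sum_{j\in H}\omega_{ij}x^t_{ij}+\sum_{j\in H}\omega_{rj}x^t_{rj}.$$

Average over $r$, sum over $i\in H$, and use (14). This gives

$$\sigma\sum_{i\in H}\Pr\big(\ell'_t(i)\ne\ell_t(i)\big)\le4\,\Omega_{t,H}.$$

The left side bounds the expected contribution of $(t,H)$ to $Y$.

To sum over the levels, write $x^t=(x^t-x^{t+10})+x^{t+10}$. On the first part, use $\omega_{ij}\le w_{ij}$. On the second part, average the inequality $x^{t+10}_{ij}\le x^{t+10}_{il}+x^{t+10}_{jl}$ over the $\sigma$ points $l\in H^+\setminus H$, and use the row sums. We get

$$\Omega_{t,H}\le\sum_{\substack{i,j\in H\\ i\ne j}}w_{ij}\Pr(t<X_{ij}\le t+10)+2\sum_{i\in H}\ \sum_{l\in H^+\setminus H}x^{t+10}_{il}. \tag{18}$$

If $\sigma=0$, then $\omega=0$ and (18) still holds.

Consider the first term. Each value of $X_{ij}$ lies in $(t,t+10]$ for at most three levels. If the pair is old at such a level, then $X_{ij}\ge u_{ij}+3$ and $w_{ij}\le\psi(X_{ij}-u_{ij})$. Counting both orders of each pair, the first terms total at most $6\Gamma$.

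Consider the second term. A pair $\{i,l\}$ is recent at no more than three levels. At each of them $t+10\ge u_{il}+2$, so $x^{t+10}_{il}\le\Pr(X_{il}\ge u_{il}+3)$. Since $\psi(3)\ge1$, the second terms total at most $12\Gamma$.

Hence $\sum_{t,H}\Omega_{t,H}\le18\Gamma$, and (16) gives

$$\mathbb E\sum S_{ij}+\mathbb E\,Y\lesssim\beta. \tag{19}$$

### 3.6 The cost of the comparison ultrametric

Write $\tau=\tau_{ij}$. Call a pair *exceptional* in any of the following five cases. Each case contains $\lesssim\beta$ pairs in expectation.

1. The pair is bad.
2. $S_{ij}>0$. Then $S_{ij}\ge1$, and (19) applies.
3. The pair is counted by $Y$. Again (19) applies.
4. Its endpoints share a proper label under $\ell_{\tau-4}$. By (13), $z^{\tau-2}_{ij}\le2/3$, so $\Pr(Z_{ij}\le d_{ij}-2)\ge1/3$. There are at most $3J_1$ such pairs.
5. Its endpoints do not share a proper label under $\ell_{\tau+4}$. This has probability at most $2x^{\tau+4}_{ij}+y_i^{\tau+4}(\bot)$. Since $\tau+4\ge d_{ij}+1$, these probabilities sum to at most $2J_2$.

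Take a pair that is not exceptional. Then $\tau-1\le u_{ij}\le\tau+4$. Whenever it is old, it is joined. Whenever it is recent, its labels are unchanged, so it is joined exactly when its endpoints share a proper label under $\ell_t$.

The pair is recent at levels $\tau-4$ and $\tau$, recent or old at $\tau+4$, and old afterward. It is therefore not joined at $\tau-4$, and it is joined at every level from $\tau+4$ on. At level $\tau$, it is joined exactly when $D'_{ij}=\tau$. Hence $W_{ij}=D'_{ij}$.

Now take any pair. If $|W_{ij}-u_{ij}|>8$, then $W_{ij}>u_{ij}+8$. At level $t=W_{ij}-4$ the pair is old and not joined, and $W_{ij}-u_{ij}\le2(t-u_{ij})$. In all cases, then,

$$\psi(|W_{ij}-u_{ij}|)\le\psi(8)+\Lambda S_{ij}.$$

Also $|u_{ij}-D'_{ij}|\le|u_{ij}-d_{ij}|+4$. By (2),

$$\psi(|W_{ij}-D'_{ij}|)\lesssim\mathbf 1[\{i,j\}\text{ is exceptional}]+S_{ij}+\varphi(|u_{ij}-d_{ij}|).$$

Summing gives $\mathbb E\,\mathrm{cost}_0(W;D')\lesssim\beta$. For the output $U$, we use $|D'-D|\le8\delta$, then (11), then (12):

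$$\mathbb E\,\mathrm{cost}_{8\delta}(U;D)\le\mathbb E\,\mathrm{cost}_0(U;D')\lesssim\mathbb E\,\mathrm{cost}_0(W;D')\lesssim\mathrm{cost}_\delta(U^*;D).$$

Thus, **the ultrametric guarantee (4) holds for every doubling loss and every tolerance.**

## 4. Approximation with Tolerance on Tree Metrics

We use the rooted transform behind the reduction in [2]. Choose a root $a\in V$ uniformly at random, and put $r_i=D_{ai}$. On $V\setminus\{a\}$ define

$$D^a_{ij}=D_{ij}-r_i-r_j,\qquad U^*_{ij}=T^*_{ij}-T^*_{ai}-T^*_{aj}.$$

The number $-U^*_{ij}/2$ is the length shared by the paths from $a$ to $i$ and to $j$. So $U^*$ satisfies (1).

Put $\xi_{ij}=(|T^*_{ij}-D_{ij}|-\delta)_+$ and $\eta_{ij}=\xi_{ij}+\xi_{ai}+\xi_{aj}$. Then $|U^*_{ij}-D^a_{ij}|\le3\delta+\eta_{ij}$. Since $\mathbb E\sum_{i\ne a}\psi(\xi_{ai})=\frac2n\,\mathrm{cost}_\delta(T^*;D)$, inequality (2) gives

$$\mathbb E\,\mathrm{cost}_{3\delta}(U^*;D^a)\le\mathbb E\sum\psi(\eta_{ij})\lesssim\mathrm{cost}_\delta(T^*;D). \tag{20}$$

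Apply (4) to $D^a$ with tolerance $3\delta$, and call the output $U$. Put

$$U'_{ij}=\min\{0,\max(U_{ij},-2r_i,-2r_j)\}.$$

The function $\max(-2r_i,-2r_j)$ satisfies (1), and so does the maximum of two ultrametrics. Hence $U'$ is an ultrametric.

Attach to $a$ a segment of length $r_i$ ending at $i$, for each $i\ne a$. Identify the initial parts of length $-U'_{ij}/2$ of segments $i$ and $j$. This length lies in $[0,\min(r_i,r_j)]$, and (1) makes the identifications transitive. The result is a tree with

$$T_{ai}=D_{ai},\qquad T_{ij}=U'_{ij}+r_i+r_j .$$

The value $U'_{ij}$ is $U_{ij}$ clipped to the interval $[-2\min(r_i,r_j),0]$. The distance from $D^a_{ij}$ to this interval is the largest violation of a triangle inequality by $D$ on $\{a,i,j\}$. It is at most $3\delta+\eta_{ij}$, because $T^*$ has no such violation. So

$$|T_{ij}-D_{ij}|=|U'_{ij}-D^a_{ij}|\le\max\big(|U_{ij}-D^a_{ij}|,\ 3\delta+\eta_{ij}\big).$$

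It follows that $\mathrm{cost}_{24\delta}(T;D)\le\mathrm{cost}_{24\delta}(U;D^a)+\sum\psi(\eta_{ij})$. Thus, by (4) and (20), **the tree guarantee (5) holds.**

## 5. Approximation on Ranked Errors

Fix $p>0$. Sort the errors of a fit as $e_1\ge e_2\ge\cdots$, padded with zeros. For integers $k\ge0$ and $1\le m\le\binom n2$, consider the ranked-range criterion (compare [13])

$$R_{k,m}=\big(e_{k+1}^p+\cdots+e_{k+m}^p\big)^{1/p}. \tag{21}$$

| Parameters | Criterion |
|---|---|
| $k=0$, $p=1$ | Sum of the $m$ largest errors |
| $m=1$ | Least quantile: the largest error after $k$ pairs are discarded |
| $m=\binom n2$, $p=2$ | Least trimmed squares |

**Table 1.** Special cases of (21)

The argument below uses a threshold as in [14]. It is the same for ultrametrics and for trees. Suppose that $R_{k,m}(T^*)\le\Theta$, where $\Theta=m^{1/p}\delta>0$. Use the loss

$$\psi(x)=\min(x^p,\Theta^p/k),$$

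with no cap when $k=0$. It is doubling with $\Lambda=2^p$.

The first $k$ errors of $T^*$ cost at most $\Theta^p$ in total, and so do the next $m$. All later errors are at most $\delta$. Hence $\mathrm{cost}_\delta(T^*;D)\le2\Theta^p$. By (5) and Markov's inequality, with probability at least $1/2$ the output satisfies $\mathrm{cost}_{24\delta}(T;D)\le K\Theta^p$, for an integer $K$ depending only on $p$.

In that event at most $Kk$ pairs reach the cap, and these have the largest errors. Every other error satisfies $e^p\le2^p\big((24\delta)^p+\psi((e-24\delta)_+)\big)$. Therefore

$$R_{Kk,m}(T)^p\le2^p(24^p+K)\,\Theta^p .$$

It remains to choose $\delta$. Once the shape of the tree and the discarded pairs are fixed, the least maximum error is the value of a linear program of polynomial size. So the least possible $e_{k+1}$ is either zero or at least $2^{-\mathrm{poly}}$, with a polynomial in the input length.

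In the first case, run the algorithm with $\delta=0$ and the indicator loss. With probability at least $1/2$ it gives $R_{Kk,m}=0$, after enlarging $K$ if necessary. In the second case, the optimum of (21) lies between $2^{-\mathrm{poly}}$ and $m^{1/p}\max D$. It then suffices to try polynomially many powers of two for $\delta$. Repeat all these runs, and keep the fit with the smallest $R_{Kk,m}$.

Thus, **for each fixed $p>0$, we find in polynomial time and with high probability a fit $T$ with $R_{Kk,m}(T)\le C_p\inf_{T^*}R_{k,m}(T^*)$.** The constants do not depend on $n$, $k$ or $m$. For $k=0$ nothing is discarded, and this is an ordinary constant-factor approximation.

## 6. Lower Bounds on Ultrametrics

In this section, $\psi$ is the indicator loss and $\delta=1$.

### 6.1 The tolerance must be enlarged

In correlation clustering on a general graph, each edge is positive or negative. A partition pays for the positive edges between its parts and the negative edges inside them. This problem is as hard to approximate as multicut [15]. Under the Unique Games Conjecture, approximating multicut within any constant is NP-hard [16].

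Put $D_{ij}=1$ on positive edges, $5$ on negative edges, and $3$ on all other pairs. A partition gives an ultrametric with value 2 inside parts and 4 between parts. Its $\mathrm{cost}_1$ equals the cost of the partition. Conversely, let $\kappa<2$. The clusters at height 3 of any ultrametric $U$ form a partition of cost at most $\mathrm{cost}_\kappa(U;D)$.

Thus, **under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor 8 in (4) cannot be replaced by any $\kappa<2$, whatever the constant $C$.**

### 6.2 The standard relaxation is not sufficient

We use a version of the expander example for multicut [17] with many levels. For a large integer $R$, put

$$L_0=1,\qquad L_{s+1}=R^2\,6^{L_s},\qquad n=8\cdot3^{L_R}.$$

Then $R=\Omega(\log^*n)$, where $\log^*$ is the iterated logarithm. By [18], there is a 3-regular graph on $n$ vertices in which every set $P$ with $|P|\le n/2$ has at least $c|P|$ outgoing edges, for an absolute $c>0$. Let $\rho$ be its graph distance. Let $D_{ij}$ be the least $s\in\{0,\dots,R\}$ with $\rho(i,j)\le L_s$, and let $D_{ij}=R+1$ if there is none.

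Define an integer-valued fractional ultrametric by

$$z^t_{ij}=\min\{1,\rho(i,j)/L_t\}\qquad(t=0,\dots,R),$$

with tails 1 at negative integers and 0 at integers above $R$. If $D_{ij}=s$, then $Z_{ij}\ge s$ surely. Moreover, $\Pr(Z_{ij}>s+1)$ is at most $L_s/L_{s+1}$ for $s<R$, and is zero for $s\ge R$. At most $n3^{L_s}$ pairs are within distance $L_s$. So the fractional cost with tolerance 1 is at most

$$\sum_{s<R}n\,3^{L_s}L_s/L_{s+1}\le n/R. \tag{22}$$

Now take any ultrametric and its clusters at height $R/2$. If all have at most $n/2$ points, then at least $cn/2$ edges join different clusters. Each has error greater than $R/2$. Otherwise, one cluster contains at least $n^2/16$ pairs with $D_{ij}=R+1$, and each of these has error greater than $R/2$.

Thus, **the relaxation of [6] has a gap of $\Omega(\log^*n)$, even if the ultrametric is allowed $\Omega(\log^*n)$ times the tolerance.** No analysis that compares only with its value can prove (4). The proof in Section 3 avoids this because (15) compares the labeling program with a true ultrametric.

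## 7. Conclusions

Ultrametrics and tree metrics can be fitted in polynomial time to data with both bounded noise and arbitrary outliers, losing only constant factors in the tolerance and in the cost. The result holds for every doubling loss and for the ranked-error criteria in (21). Its main step is a coordinated rounding of the data that removes the need for a tolerance.

The constants in the cost are large and have not been optimized. The best tolerance factor for ultrametrics, which lies between 2 and 8 under the assumptions of Section 6.1, is not determined. The argument handles one tolerance threshold, and it does not give a constant factor for every symmetric norm.
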